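\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nL}{\mathsf{L}}
\newcommand{\nR}{\mathsf{R}}
\newcommand{\nM}{\mathsf{M}}
\newcommand{\nP}{\mathsf{P}}
\newcommand{\nQ}{\mathsf{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Learning in Arc-based Traffic Assignment:\\ A Short Convergence Proof under Separated Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the arc-based traffic model of Chiu, Maheshwari, Su, and Sastry, travelers move their choice probabilities at each node toward a logit response, using random steps of mean $\mu$. The main theorem of that work bounds the limiting mean-square distance to equilibrium by $O(\mu)$. We give a short proof that stays in discrete time and rests on two elementary lemmas about relative entropy. It needs only hypotheses that the original proof also uses: monotone Lipschitz latencies, steps bounded by a fixed multiple of their mean, and update rates that grow sufficiently fast along each route. Under these hypotheses the same argument gives more: for small steps, the mean-square distance tends to zero geometrically. A separate example shows that the theorem fails if the condition on the update rates is deleted.
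\end{abstract}

\section{INTRODUCTION}

Arc-based traffic assignment models describe a trip as a sequence of local choices, one at each node visited. With logit choices, the equilibrium minimizes a congestion potential plus an entropy term. This principle is due to Fisk \cite{Fisk} for route choice, and to Akamatsu \cite{Akamatsu} and Baillon and Cominetti \cite{BC} for arc choice. Chiu et al.\ \cite{CMSS} excluded cyclic trips by moving the choices to an acyclic copy of the network, the \emph{Condensed DAG} (CoDAG). They also proposed a learning rule, later applied to tolling \cite{Toll}, and proved that it approaches a neighborhood of the equilibrium \cite[Theorem 2]{CMSS}.

Their proof is the only one we know. It first characterizes the equilibrium through a Hessian computation and the KKT conditions. It then passes to a differential equation, rewrites that equation in terms of arc flows, and applies LaSalle's principle. Finally, it establishes boundedness and Lipschitz estimates by induction over the graph, and returns to discrete time through stochastic approximation theory \cite{Borkar}.

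In this work, we estimate a single step of the learning rule directly. Let $F$ be the equilibrium objective, and let $\Gamma$ be the flow-weighted relative entropy of the current choices with respect to their logit response. One identity shows that $F-\min F\le\Gamma$. It also shows that, with the response held fixed, $F$ and $\Gamma$ change by the same amount up to a quadratic error. One induction shows that a step removes a fixed fraction of $\Gamma$ on average. The result is a linear recursion for $\E[F]-\min F$. The only outside facts we use are the convexity of relative entropy, Pinsker's inequality and, for the existence of the equilibrium, Brouwer's theorem.

Several ingredients are borrowed. Measuring progress by $F$ and separating the update rates are ideas of \cite{CMSS}. Our Lemma~\ref{lem:identity} is a network form of the ``entropy sandwich'' argument of Nitanda et al.\ \cite[Proposition 1]{NWS} and Chizat \cite[Lemma 3.4]{Chizat}. For fixed latencies, it is the soft suboptimality identity for regularized Markov decision processes \cite{Mei}. Comparing the decrease of an objective with such a gap is the usual analysis of generalized conditional gradient methods \cite{BLM,LP}. Applied to traffic, those methods average \emph{flows}, as does the constant-step scheme whose local linear convergence was proved by Bagchi and Boyles \cite{BB}. The rule of \cite{CMSS} instead averages \emph{choice probabilities}, as in conservative and smoothed policy iteration \cite{KLf,TS}, and does so with a different random weight at each node. Lemma~\ref{lem:contraction} is the step we add to handle this.

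The results are as follows.
\begin{enumerate}
\item We reprove both theorems of \cite{CMSS}, under the hypotheses used in their proofs and without using any of their lemmas.
\item Under the same hypotheses, we show that small steps give geometric convergence to the equilibrium itself.
\item We show that the rate condition, which \cite{CMSS} states in a lemma but does not repeat in the theorem, cannot be deleted.
\end{enumerate}

Section~\ref{sec:setup} recalls the model, Section~\ref{sec:eq} treats the equilibrium, and Section~\ref{sec:learn} proves convergence. The appendix contains the example for item 3), on which nothing else depends.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm. For probability vectors $q$ and $q'$ with $q'$ positive, $\KL(q\|q'):=\sum_k q_k\ln(q_k/q'_k)$. In all such sums, a term with zero weight is zero. The function $\KL$ is convex in $q$, and Pinsker's inequality gives $\KL(q\|q')\ge\frac12\|q-q'\|^2$ \cite{CT}.

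\section{CONDENSED DAG MODEL}
\label{sec:setup}

\subsection{Setup}

A demand $g_o>0$ travels from $o$ to $d$ in a finite network with arc set $A_O$. A CoDAG $G=(I,A)$ of this network is a directed acyclic graph in which each arc $a$ is a copy of an arc $[a]\in A_O$. Every arc and node of $G$ lies on a route from $o$ to $d$, and these routes correspond to the acyclic routes of the original network. No other feature of the construction in \cite{CMSS} is needed. Arc $a$ runs from $i_a$ to $j_a$, and $A_i^+$ and $A_i^-$ are the sets of arcs leaving and entering node $i$.

For $w\in\mathbb{R}_{\ge0}^A$, let $x_o:=g_o$ and $x_i:=\sum_{a\in A_i^-}w_a$ for $i\ne o$. The set $\mathcal W$ of feasible flows consists of those $w$ with $\sum_{a\in A_i^+}w_a=x_i$ for all $i\neq d$. An original arc $e\in A_O$ carries the load $w_e:=\sum_{a:[a]=e}w_a$ and has latency $s_e(w_e)$. Since routes are acyclic, $x_i\le g_o$ and $w_e\le g_o$ on $\mathcal W$.

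Throughout, each $s_e$ is \emph{nondecreasing and Lipschitz} on $[0,g_o]$. In \cite{CMSS} the latencies are strictly increasing, and the proof of Lemma 6 there bounds their derivatives by a constant $C_{ds}$.

\subsection{Policies and the Logit Response}

A \emph{policy} is a vector $\xi\in\mathbb{R}_{\ge0}^A$ such that $\xi|_i:=(\xi_a)_{a\in A_i^+}$ is a probability vector for each $i\ne d$. It induces a flow $w(\xi)\in\mathcal W$, computed forward from the origin by
\[
w_a(\xi)=x_{i_a}(\xi)\,\xi_a .
\]
The map $\xi\mapsto w(\xi)$ is polynomial, hence Lipschitz on the compact convex set of policies. It is onto $\mathcal W$: take $\xi_a=w_a/x_{i_a}$ where $x_{i_a}>0$, and choose $\xi$ arbitrarily elsewhere.

Fix $\beta>0$. Given a flow $w$, the latencies-to-go are computed backward from $\varphi_d=0$ by
\begin{equation}\label{eq:z}
z_a=s_{[a]}(w_{[a]})+\varphi_{j_a},\qquad
e^{-\beta\varphi_i}=\sum_{a\in A_i^+}e^{-\beta z_a}.
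\end{equation}
The \emph{logit response} to $w$ is the positive policy
\begin{equation}\label{eq:p}
p_a(w):=\frac{e^{-\beta z_a}}{\sum_{a'\in A_{i_a}^+}e^{-\beta z_{a'}}}
=e^{-\beta(z_a-\varphi_{i_a})},
\end{equation}
which is continuous in $w$. We abbreviate $p(w(\xi))$ to $p(\xi)$.

\section{EQUILIBRIUM CHARACTERIZATION}
\label{sec:eq}

\begin{definition}[\textbf{CoDAG Equilibrium} \cite{CMSS}]
A flow $w\in\mathcal W$ is a \emph{CoDAG equilibrium} if $w_a=x_{i_a}p_a(w)$ for all $a\in A$. Equivalently, $w=w(\bar\xi)$ for a policy with $\bar\xi=p(\bar\xi)$.
\end{definition}

The objective of \cite{CMSS} can be written as
\[
F(w):=\sum_{e\in A_O}\int_0^{w_e}s_e(t)\,dt
+\frac1\beta\sum_{a\in A}w_a\ln\frac{w_a}{x_{i_a}} .
\]
We abbreviate $F(w(\xi))$ to $F(\xi)$. The last sum then equals $\sum_a w_a(\xi)\ln\xi_a$.

\begin{theorem}[{\cite[Theorem 1]{CMSS}}]\label{thm:eq}
There is exactly one CoDAG equilibrium, and it is the only minimizer of $F$ on $\mathcal W$.
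\end{theorem}

Both this theorem and the convergence theorem rest on the next lemma. For a policy $\zeta$ and a positive policy $\pi$, set
\begin{align*}
D(\zeta\|\pi)&:=\frac1\beta\sum_{a\in A}w_a(\zeta)\ln\frac{\zeta_a}{\pi_a}\\
&\phantom{:}=\frac1\beta\sum_{i\ne d}x_i(\zeta)\,\KL(\zeta|_i\,\|\,\pi|_i)\ \ge\ 0 .
\end{align*}

\begin{lemma}\label{lem:identity}
There is a constant $L>0$ such that, for all policies $\xi$ and $\zeta$,
\[
F(\zeta)-F(\xi)=D(\zeta\|p(\xi))-D(\xi\|p(\xi))+R,
\]
where $0\le R\le L\|\zeta-\xi\|^2$.
\end{lemma}

\begin{proof}
Evaluate $p$, $\varphi$ and $s_a:=s_{[a]}(w_{[a]})$ at the flow $w(\xi)$. By \eqref{eq:z} and \eqref{eq:p},
\[
s_a+\tfrac1\beta\ln p_a=\varphi_{i_a}-\varphi_{j_a}.
\]
Multiply by $w_a(\zeta)$ and sum over $a$. By flow conservation the right side sums to $g_o\varphi_o$, so
\[
\sum_{a\in A}w_a(\zeta)\Big(s_a+\tfrac1\beta\ln\zeta_a\Big)=g_o\varphi_o+D(\zeta\|p).
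\]
Subtracting the case $\zeta=\xi$ gives the identity, with
\[
R=\sum_{e\in A_O}\int_{w_e(\xi)}^{w_e(\zeta)}\big(s_e(t)-s_e(w_e(\xi))\big)\,dt .
\]
Each integral is nonnegative because $s_e$ is nondecreasing. It is at most a constant times $\|\zeta-\xi\|^2$ because $s_e$ and $w(\cdot)$ are Lipschitz.
\end{proof}

\begin{proof}(\textbf{Proof of Theorem~\ref{thm:eq}})
The map $p$ sends the compact convex set of policies continuously into itself, so it has a fixed point by Brouwer's theorem. For any fixed point $\bar\xi$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:lower}
F(\zeta)-F(\bar\xi)\ge D(\zeta\|\bar\xi)\quad\text{for every policy }\zeta .
\end{equation}
If $\zeta\ne\bar\xi$, let $i$ be the first node, in a topological order, at which they differ. Then $x_i(\zeta)=x_i(\bar\xi)>0$, so $D(\zeta\|\bar\xi)>0$. Thus any fixed point is the only minimizing policy. Since every feasible flow is induced by a policy, the theorem follows.
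\end{proof}

From now on $\bar\xi$ denotes this unique fixed point.

\section{LEARNING DYNAMICS}
\label{sec:learn}

\subsection{Discrete-time Dynamics}

Each node $i\ne d$ has an update rate $K_i>0$, and $K:=\max_iK_i$. The steps $\eta_i[n]$ are independent over $i$ and $n$, have mean $\mu>0$, and lie in $[0,\overline\mu]$ with $\overline\mu<1/K$. Starting from a positive policy $\xi[0]$, the \emph{perturbed best response} dynamics of \cite{CMSS} are
\begin{equation}\label{eq:pbr}\tag{\textsf{PBR}}
\begin{split}
\xi_a[n+1]={}&\xi_a[n]\\
&+\eta_{i_a}[n+1]K_{i_a}\big(p_a(\xi[n])-\xi_a[n]\big).
\end{split}
\end{equation}

Let $c>0$ be any constant such that $\xi_a[n]\ge c$ for all $a$ and $n$, almost surely. Each update is a convex combination, so one valid choice is
\[
c=\min\Big\{\min_a\xi_a[0],\ \min_{a,\xi}p_a(\xi)\Big\},
\]
which is positive by compactness and depends on neither the rates nor the steps. We call the rates \emph{separated} if
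\begin{equation}\label{eq:sep}
K_{i_a}\le c\,K_{j_a}\quad\text{for every arc $a$ with }j_a\ne d .
\end{equation}

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sep}, and let $\rho:=\overline\mu/\mu$. There are constants $C,\mu_0>0$, depending only on the network, its latencies, $g_o$, $\beta$, $c$ and the rates, for which \eqref{eq:pbr} satisfies the following.
\begin{enumerate}
\item For every $\delta>0$,
\begin{align*}
\limsup_{n\to\infty}\E\|\xi[n]-\bar\xi\|^2&\le C\rho\,\mu,\\
\limsup_{n\to\infty}\Prob\big(\|\xi[n]-\bar\xi\|^2\ge\delta\big)&\le C\rho\,\mu/\delta .
\end{align*}
\item If $\overline\mu\le\mu_0$, then for all $n\ge0$,
\[
\E\|\xi[n]-\bar\xi\|^2\le C\,(1-\mu K_o/2)^n,
\]
and $\xi[n]\to\bar\xi$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1) is \cite[Theorem 2]{CMSS}. That theorem is deduced from \cite[Lemma 2]{CMSS}, whose formal statement in the appendix there assumes $K_j>(g_o/C_w)K_{i_a}$ for all $j\ne d$ and $a\in A_j^-$. Here $C_w$ is a lower bound on all flows $w_a(\xi[n])$. Since $w_a(\xi)\le g_o\xi_a$, this assumption implies \eqref{eq:sep} with $c=C_w/g_o$. The ratio $\rho$ also enters the $O(\mu)$ of \cite{CMSS}, through the noise bound $C_m\ge2K(\rho-1)$ of Lemma 5 there.
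\end{remark}

To prove the theorem, we show that a step toward a fixed target contracts $D$. Updates upstream of a node may raise its weight $x_i$ in $D$. Separation ensures that the node's own update compensates for this.

\begin{lemma}\label{lem:contraction}
Assume \eqref{eq:sep}. Let $\xi$ be a policy with all entries at least $c$, and let $\pi$ be a positive policy. Set $\xi'_a:=\xi_a+\eta_{i_a}K_{i_a}(\pi_a-\xi_a)$, where the $\eta_i\in[0,\overline\mu]$ are independent with mean $\mu$. Then
\[
\E\,D(\xi'\|\pi)\le(1-\mu K_o)\,D(\xi\|\pi).
\]
\end{lemma}

\begin{proof}
Put $\alpha_i:=\mu K_i\in(0,1)$. By convexity,
\[
\KL(\xi'|_i\,\|\,\pi|_i)\le(1-\eta_iK_i)\,\KL(\xi|_i\,\|\,\pi|_i).
\]
The weight $x_i(\xi')$ involves only the steps at nodes strictly upstream of $i$, so it is independent of $\eta_i$. It therefore suffices to prove
\begin{equation}\label{eq:weights}
(1-\alpha_j)\,\E\,x_j(\xi')\le(1-\alpha_o)\,x_j(\xi),\qquad j\ne d .
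\end{equation}

This is an equality for $j=o$. For an arc $a$ from $i$ to $j\ne d$, condition \eqref{eq:sep} gives $\alpha_i\le\alpha_j\xi_a\le\alpha_j$. Since $\E\,\xi'_a\le(1-\alpha_i)\xi_a+\alpha_i$, we obtain
\begin{align*}
(1-\alpha_j)\,\E\,\xi'_a&\le(1-\alpha_j)(1-\alpha_i+\alpha_j)\,\xi_a\\
&=\big(1-\alpha_i-\alpha_j(\alpha_j-\alpha_i)\big)\,\xi_a\\
&\le(1-\alpha_i)\,\xi_a .
\end{align*}
Induction in topological order now yields \eqref{eq:weights}:
\begin{align*}
(1-\alpha_j)\,\E\,x_j(\xi')
&=\sum_{a\in A_j^-}\E\,x_{i_a}(\xi')\cdot(1-\alpha_j)\,\E\,\xi'_a\\
&\le\sum_{a\in A_j^-}\E\,x_{i_a}(\xi')\cdot(1-\alpha_{i_a})\,\xi_a\\
&\le(1-\alpha_o)\sum_{a\in A_j^-}x_{i_a}(\xi)\,\xi_a ,
\end{align*}
and the last sum is $x_j(\xi)$.
\end{proof}

\begin{proof}(\textbf{Proof of Theorem~\ref{thm:main}})
Set
\[
V:=F-F(\bar\xi),\quad
\kappa:=\frac{g_oc^{|I|}}{2\beta},\quad
\mu_0:=\frac{\kappa K_o}{2LK^2}.
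\]
Condition on $\xi[n]=\xi$, and write $\xi':=\xi[n+1]$, $p:=p(\xi)$ and $\Gamma:=D(\xi\|p)$.

Every node is reached from $o$ by a path of fewer than $|I|$ arcs, so $x_i(\xi)\ge g_oc^{|I|}$. By Pinsker's inequality, for every positive policy $\pi$,
\begin{equation}\label{eq:pinsker}
\kappa\|\xi-\pi\|^2\le D(\xi\|\pi).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
\kappa\|\xi-\bar\xi\|^2\le V(\xi)\le\Gamma .
\end{equation}
The left inequality combines \eqref{eq:lower} and \eqref{eq:pinsker}. The right one follows from Lemma~\ref{lem:identity} with $\zeta=\bar\xi$.

Since $\E\,\eta_i^2\le\mu\overline\mu$, we have $\E\|\xi'-\xi\|^2\le\mu\overline\mu K^2\|\xi-p\|^2$. Lemma~\ref{lem:identity} with $\zeta=\xi'$ and Lemma~\ref{lem:contraction} with $\pi=p$ then give
\begin{equation}\label{eq:drift}
\E\,V(\xi')\le V(\xi)-\mu K_o\Big(\Gamma-\frac{\overline\mu}{2\mu_0}\,\kappa\|\xi-p\|^2\Big).
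\end{equation}
Let $V_n:=\E\,V(\xi[n])$ denote the unconditional mean.

1) Inserting $\Gamma\ge V(\xi)$ and $\|\xi-p\|^2\le2|I|$ in \eqref{eq:drift} gives
\[
V_{n+1}\le(1-\mu K_o)V_n+\mu K_o\cdot\kappa|I|\,\overline\mu/\mu_0 .
\]
Hence $\limsup_nV_n\le\kappa|I|\rho\mu/\mu_0$. The two bounds follow from \eqref{eq:sandwich} and Markov's inequality, for any $C\ge|I|/\mu_0$.

2) If $\overline\mu\le\mu_0$, then by \eqref{eq:pinsker} and \eqref{eq:sandwich} the parenthesis in \eqref{eq:drift} is at least $\Gamma/2\ge V(\xi)/2$. Thus $V_{n+1}\le(1-\mu K_o/2)V_n$. As $V$ is bounded, \eqref{eq:sandwich} gives the stated bound for any $C\ge\sup V/\kappa$. Finally, $\sum_n\|\xi[n]-\bar\xi\|^2$ has finite mean, so its terms tend to zero almost surely.
\end{proof}

The statement of \cite[Theorem 2]{CMSS} does not repeat the rate condition used in its proof. The following result, proved in the appendix, shows that it cannot be read as a claim about arbitrary rates.

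\begin{proposition}\label{prop:example}
There are a network with smooth, strictly increasing latencies, a CoDAG of it, $\beta>0$, rates $K_i>0$ and a positive policy $\xi[0]$ such that, for all sufficiently small $\mu$, the dynamics \eqref{eq:pbr} with $\eta_i[n]\equiv\mu$ satisfy
\[
\limsup_{n\to\infty}\|\xi[n]-\bar\xi\|^2\ge1/5 .
\]
\end{proposition}

\section{CONCLUSION AND FUTURE WORK}

For monotone Lipschitz latencies and separated rates, convergence of the perturbed best response dynamics reduces to the one-step inequality \eqref{eq:drift}. For small steps, the same inequality shows that no residual error remains. In Proposition~\ref{prop:example} the origin updates much faster than the other nodes. The case of equal rates, for which \cite{CMSS} reports convergence in simulations, is not settled by either result.

\appendix

We prove Proposition~\ref{prop:example} by making the traffic swing forever between the two arcs that leave the origin.

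\subsection{The Network}

Fix a small $\varepsilon\in(0,1/20)$ and put $\tau:=2/3$. Let $\sigma:\mathbb{R}\to[0,6]$ be smooth and nondecreasing, with values $0,2,4,6$ at $\tau-2\varepsilon$, $\tau-\varepsilon$, $\tau+\varepsilon$, $\tau+2\varepsilon$, respectively. For an integer $N$, set
\[
\beta:=(\ln N)/13,\qquad \gamma:=14e^{-0.8\beta}.
\]
Choose $N$ so large that $\gamma\le\varepsilon/2$ and $\sigma$ varies by at most $0.01$ on every interval of length $3\gamma$.

The demand is $g_o=1$. The nodes are $o,d,\nL,\nR,\nM$ and $\nP_k,\nQ_k$ for $k=1,2$. At load $t$, the latency of an arc is $t/100$ plus the following amount:
\begin{itemize}
\item $0$ on $o\to\nL$, $o\to\nR$, $\nQ_k\to d$ and $\nM\to\nL$;
\item $0$ on each of $N$ parallel arcs $\nQ_k\to\nM$;
\item $3$ on $\nL\to d$, $4$ on $\nM\to\nP_k$, and $5$ on $\nR\to d$;
\item $10$ on $\nL\to\nP_k$ and $\nR\to\nP_k$;
\item $\sigma(2t)$ on the arc $e_k:\nP_k\to\nQ_k$.
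\end{itemize}
To form $G$ from the acyclic routes, merge all copies of $d$, and merge copies of any other node when they are reached through the same sequence of nodes. Take $K_o=\varepsilon^{-2}$, all other $K_i=1$, and $\eta_i[n]\equiv\mu\le\varepsilon^3$.

We use policies that are invariant under exchanging the indices $1,2$ and under permuting parallel arcs. The dynamics preserve this symmetry. In particular, $e_1$ and $e_2$ have the same $\sigma$-term $S=\sigma(w_{e_1}+w_{e_2})$.

\subsection{The Logit Response}

By \eqref{eq:z}, $e^{-\beta z_a}$ is the sum of $e^{-\beta\cdot\text{latency}}$ over the paths to $d$ that begin with $a$. A bundle of $N$ parallel arcs therefore acts as one arc whose latency is lower by $(\ln N)/\beta=13$. With this convention, $G$ is a tree apart from $d$, and it has the $14$ routes in Table~\ref{tab:routes}.

\begin{table}[h]
\centering
\caption{Routes, for $\{k,k'\}=\{1,2\}$. Each starred route is followed by its deviations.}
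\label{tab:routes}
\begin{tabular}{cll}
\toprule
&Route&Cost\\
\midrule
$*$&$o,\nL,d$&$3$\\
$*$&$o,\nL,e_k,\nM,e_{k'},d$&$1+2S$\\
&$o,\nL,e_k,d$&$10+S$\\
\midrule
$*$&$o,\nR,d$&$5$\\
$*$&$o,\nR,e_k,\nM,\nL,d$&$S$\\
&$o,\nR,e_k,d$&$10+S$\\
&$o,\nR,e_k,\nM,e_{k'},d$&$1+2S$\\
&$o,\nR,e_k,\nM,\nL,e_{k'},d$&$7+2S$\\
\bottomrule
\end{tabular}
\end{table}

The table omits the terms $t/100$, which add at most $0.08$ to a route. Its entries are thus accurate to within $0.1$, even if $S$ is misstated by $0.01$. This gives a comparison rule. \emph{If some route through a node $i$ is cheaper in the table, by at least $1$, than every route using a given subset of $A_i^+$, then $p$ gives that subset probability at most $\gamma$.}

For every $S\in[0,6]$, each deviation costs at least $1$ more than its starred route. So $p$ gives probability at most $\gamma$ to the arc on which it branches off. We choose $\xi[0]$ with the same property, and then every $\xi[n]$ has it.

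Let $y$ be the probability of choosing $o\to\nL$. Let $u$ and $v$ be the probabilities of not going directly to $d$ from the successors $\nL$ and $\nR$ of the origin, respectively. Put
\[
\lambda:=2yu+(1-y)v .
\]
A traveler has at most three opportunities to deviate, and a deviation changes the number of arcs $e_k$ used by at most one. Hence $|w_{e_1}+w_{e_2}-\lambda|\le3\gamma$, and $|S-\sigma(\lambda)|\le0.01$.

Write $\hat y,\hat u,\hat v$ for the corresponding probabilities under $p$. The comparison rule, applied with $\sigma(\lambda)$ in place of $S$, gives
\begin{equation}\label{eq:targets}
\begin{aligned}
\lambda\le\tau-\varepsilon&\ \Rightarrow\ \hat y\le\gamma,\\
\lambda\ge\tau+\varepsilon&\ \Rightarrow\ \hat y\ge1-\gamma,\\
\lambda\ge\tau-\varepsilon&\ \Rightarrow\ \hat u\le\gamma,\\
\lambda\le\tau-2\varepsilon&\ \Rightarrow\ \hat u\ge1-\gamma,\\
\lambda\ge\tau+2\varepsilon&\ \Rightarrow\ \hat v\le\gamma,\\
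\lambda\le\tau+\varepsilon&\ \Rightarrow\ \hat v\ge1-\gamma.
\end{aligned}
\end{equation}
The increments in one step are
\begin{gather*}
\Delta y=\mu\varepsilon^{-2}(\hat y-y),\\
\Delta u=\mu(\hat u-u),\qquad \Delta v=\mu(\hat v-v),
\end{gather*}
and consequently
\begin{equation}\label{eq:dlambda}
|\Delta\lambda-(2u-v)\Delta y|\le2\mu .
\end{equation}

\subsection{The Oscillation}

Call a state with $|u-v|\le1/10$ \emph{high} if $y\ge1-\varepsilon$ and $u\ge1/2$, and \emph{low} if $y\le\varepsilon$ and $v\le1/2$. We show that, for $\varepsilon$ small enough, each kind of state leads to the other. One step counts as time $\mu$, so $u$ and $v$ move with speed at most $1$. All constants in $O(\cdot)$ are absolute.

\paragraph{From high to low}
There are three stages, of which the last two may be empty.

The first stage lasts while $\lambda\ge\tau+2\varepsilon$. By \eqref{eq:targets}, $y$ stays at least $1-\varepsilon$, so $\lambda=2u+O(\varepsilon)$. After $m$ steps, $(u,v)$ equals $(1-\mu)^m$ times its initial value, up to $O(\varepsilon)$. The stage therefore ends, with $u=1/3+O(\varepsilon)$. Since initially $u\ge1/2$, at that point $(1-\mu)^m\le2/3+O(\varepsilon)$, and so
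\begin{equation}\label{eq:corner}
u=\tfrac13+O(\varepsilon),\qquad|u-v|\le\tfrac1{15}+O(\varepsilon).
\end{equation}
These estimates persist for any further time $O(\varepsilon)$. They imply $v\le1/2$, $|u-v|\le1/10$ and $2u-v\ge1/5$.

The second stage lasts while $\lambda>\tau-\varepsilon$. Here $\hat u\le\gamma$, so $u$ decreases with speed at least $1/4$. Since $\lambda\le\max\{2u,v\}$, the stage ends within time $O(\varepsilon)$.

The third stage lasts while $y>\varepsilon$. If $\lambda\le\tau-\varepsilon$, then $\hat y\le\varepsilon/2$, so $\Delta y\le-\mu/(2\varepsilon)$. By \eqref{eq:dlambda}, $\Delta\lambda\le-\mu/(10\varepsilon)+2\mu<0$. Thus $\lambda\le\tau-\varepsilon$ holds throughout the stage, which ends within time $2\varepsilon+\mu$. By \eqref{eq:corner}, the state is now low.

\paragraph{From low to high}
While $\lambda\le\tau-2\varepsilon$, we have $y\le\varepsilon$ and $\lambda=v+O(\varepsilon)$, and $(1-u,1-v)$ decays geometrically up to $O(\varepsilon)$. Since initially $1-v\ge1/2$, this stage ends with
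\[
v=\tfrac23+O(\varepsilon),\qquad|u-v|\le\tfrac1{15}+O(\varepsilon).
\]
For any further time $O(\varepsilon)$ we then have $u\ge1/2$, $|u-v|\le1/10$ and $2u-v\ge1/5$.

Next, while $\lambda<\tau+\varepsilon$, the variable $v$ increases with speed at least $1/4$. Since $\lambda\ge v$, this lasts for time $O(\varepsilon)$.

Finally, while $y<1-\varepsilon$, the inequality $\lambda\ge\tau+\varepsilon$ gives $\Delta y\ge\mu/(2\varepsilon)$, and hence $\Delta\lambda>0$ by \eqref{eq:dlambda}. So that inequality persists, and a high state is reached within time $2\varepsilon+\mu$.

\paragraph{Conclusion}
Start from the positive symmetric policy with $y=1-\varepsilon$, $u=v=1/2$, and probability $\gamma$ on each arc where a deviation branches off. This state is high. For every $\mu\le\varepsilon^3$, both $y\le\varepsilon$ and $y\ge1-\varepsilon$ therefore occur infinitely often. Since $y$ is a coordinate of $\xi[n]$,
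\[
\limsup_{n\to\infty}\|\xi[n]-\bar\xi\|^2\ge(1/2-\varepsilon)^2\ge1/5,
\]
which proves Proposition~\ref{prop:example}.

\end{document}
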